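# SenseBiO: Sensitivity-Guided Block Sampling for First-Order Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order bilevel optimization has reached the scale of large language models by updating one of $J$ parameter blocks at a time. ScaleBiO does so with an $\mathcal O(\epsilon^{-7})$ guarantee. Later work implies $\mathcal O(J\kappa^{11}\epsilon^{-6})$ block queries, where $\kappa$ is the condition number, and shows that $\kappa^{11}\epsilon^{-6}$ is optimal for full gradients. This paper shows that the factor $J$ can be replaced by the number $m$ of outer variables, which in data reweighting is the number of data sources. Under the assumptions of ScaleBiO, our method **SenseBiO** finds an $\epsilon$-stationary point with

$$\mathcal O\big(\min\{m,J\}\,\kappa^{11}\epsilon^{-6}\big)+\tilde{\mathcal O}\big(J\,m^{2/7}\kappa^{67/7}\epsilon^{-32/7}\big)$$

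block queries in expectation. It samples each block according to the sensitivity of that block to the outer variables. For $m\gtrsim\log^2(J/\epsilon)$, we prove that the first term is optimal jointly in $m,J,\kappa$ and $\epsilon$. In the same range, every method that queries the blocks evenly needs $\Omega(J\kappa^{11}\epsilon^{-6})$ queries. This includes ScaleBiO and all full-gradient methods.

## 1 Introduction

A language model is usually trained on several data sources, and the proportions matter. Choosing them to minimize a validation loss is a bilevel problem,

$$\min_{\lambda\in\mathbb R^m}\ \mathcal L(\lambda)=L_1(\lambda,w_*(\lambda))\qquad\text{s.t.}\qquad w_*(\lambda)=\arg\min_{w\in\mathbb R^d}L_2(\lambda,w).\tag{1}$$

Here $\lambda$ encodes the proportions, $w$ is the model, and $L_1,L_2$ are the validation and training losses. The hypergradient is

$$\nabla\mathcal L(\lambda)=\nabla_\lambda L_1(\lambda,w_*)+S(\lambda)^\top\nabla_wL_1(\lambda,w_*),\qquad S(\lambda):=\nabla w_*(\lambda)\in\mathbb R^{d\times m}.\tag{2}$$

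For large models there are two obstacles: $S$ involves second derivatives, and even full first derivatives strain memory. ScaleBiO (Pan et al., 2025) handles the first with the penalty method of Kwon et al. (2023). It handles the second by differentiating only one uniformly random block of $w$, out of $J$, at a time. Its main theorem gives $\mathbb E\|\nabla\mathcal L\|^2\le\epsilon^2$ after $\mathcal O(\epsilon^{-7})$ iterations.

The full-gradient complexity has since been determined to be of order $\kappa^{11}\epsilon^{-6}$ (Section 2.1). A full gradient consists of $J$ blocks, so the best available bound for block queries is $\mathcal O(J\kappa^{11}\epsilon^{-6})$. This leaves open the cost of the memory saving itself:

> *Must a bilevel method pay a factor $J$ for seeing one block at a time?*

It need not when $m\ll J$. Noise in the model reaches the hypergradient, to first order, only through $S^\top$, which has rank at most $m$. Our contributions are as follows.

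- We propose SenseBiO, whose leading term has $\min\{m,J\}$ in place of $J$, with no extra smoothness or noise assumption (Theorem 1). For fixed $m$ and $J\ge\epsilon^{-10/7}$, it reads as many blocks as $\tilde{\mathcal O}(\epsilon^{-32/7})$ full gradients contain. The previous exponent was $6$, and $32/7\approx4.57$.
- We match the leading term, up to an absolute constant, with a lower bound for all randomized adaptive algorithms when $m$ is at least polylogarithmic (Theorem 2(i)).
- We show that methods which query the blocks evenly must pay the factor $J$ (Theorem 2(ii)). Hence no sharper analysis of ScaleBiO or of a full-gradient method can give our rate.

## 2 Related Work

| Result | Choice of blocks | Block queries |
|---|---|---|
| ScaleBiO (Pan et al., 2025) | uniform | $\mathrm{poly}(J,\kappa)\,\epsilon^{-7}$ |
| F³BSA (Chen et al., 2025) | all | $\tilde{\mathcal O}(J\kappa^{11}\epsilon^{-6})$ |
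| SICO (X. Chen et al., 2026) | all | $\mathcal O(J\kappa^{11}\epsilon^{-6})$ |
| Lower bound (Zhang et al., 2026a) | any | $\tilde\Omega(\kappa^{11}\epsilon^{-6})$ |
| **SenseBiO (Theorem 1)** | by sensitivity | $\mathcal O(\min\{m,J\}\kappa^{11}\epsilon^{-6})+\tilde{\mathcal O}(Jm^{2/7}\kappa^{67/7}\epsilon^{-32/7})$ |
| **Theorem 2(i)** | any | $\Omega(\min\{m,J\}\kappa^{11}\epsilon^{-6})$ |
| **Theorem 2(ii)** | uniform or all | $\Omega(J\kappa^{11}\epsilon^{-6})$ |

*Table 1: Cost of an $\epsilon$-stationary point. A full gradient counts as $J$ block queries.*

### 2.1 Bilevel Optimization

The $\epsilon^{-7}$ rate of Kwon et al. (2023) was improved to $\epsilon^{-6}$ by Kwon et al. (2024) and Chen et al. (2025). X. Chen et al. (2026) reach it with a single loop and constant batches. Gu et al. (2026), Pan and Yang (2026) and Zhang et al. (2026a) prove that the exponent $6$ is optimal, and the last two works also identify the factor $\kappa^{11}$. Faster rates are known under stronger assumptions, such as mean-square smoothness (Kwon et al., 2024) or higher-order smoothness (L. Chen et al., 2026). All of these results count full gradients.

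Zhang et al. (2026a) is closest to our work in technique. It uses linearly tilted inner problems, refreshes triggered by the displacement of $\lambda$, and a median-type selector, and so do we. Our analysis of averaged iterates follows the idea of Polyak and Juditsky (1992). The selector goes back to Nemirovski and Yudin (1983).

Our lower bound builds on the chains and soft projections of Carmon et al. (2020) and the rarely informative oracle of Arjevani et al. (2023). Passing a hidden term through a scalar inner variable, and amplifying $\lambda$ by $\kappa$, are taken from the bilevel lower bounds above. Single-level $\epsilon^{-2}$ lower bounds are already known in low dimension (arXiv:2612.39689; arXiv:2612.42959), and Xia and Yuan (2026) prove a zeroth-order bound that is linear in the dimension. We need a bilevel instance in which each of $\Theta(\epsilon^{-2})$ stages hides $\Omega(m)$ new bits, and we construct one directly.

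### 2.2 Block Sampling

Nonuniform coordinate sampling is classical in single-level optimization, with probabilities based on smoothness constants or gradient sizes (Nesterov, 2012; Stich et al., 2017). Acharya et al. (2021) show that adaptive coordinate choice does not improve minimax rates on standard convex classes, although it helps on a structured example. In bilevel optimization, memory has been saved with uniform blocks (Pan et al., 2025) and random subspaces (Zhang et al., 2026b). We know of no earlier method that samples by the sensitivity of the inner solution.

## 3 Methods

Section 3.1 fixes the model, and Section 3.2 identifies the quantity that controls the error. The algorithm and its guarantees follow in Sections 3.3 and 3.4.

### 3.1 Problem Formulation

The coordinates of $w$ are partitioned into $J$ blocks. Let $U_j$ consist of the columns of the identity belonging to block $j$, and write $\nabla_j=U_j^\top\nabla_w$. Assumption 1 is that of Pan et al. (2025), and Assumption 2 is the noise condition used in their proof.

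**Assumption 1.**

1. $L_1$ is $C^2$, is $\ell_{10}$-Lipschitz in $w$, and has an $\ell_{11}$-Lipschitz gradient.
2. $L_2$ has an $\ell_{21}$-Lipschitz gradient and an $\ell_{22}$-Lipschitz Hessian, and is $\mu_2$-strongly convex in $w$.

**Assumption 2.** For $i=1,2$, the stochastic gradient $\nabla L_i(\lambda,w;\xi)$ is unbiased and $\mathbb E\|\nabla L_i(\lambda,w;\xi)-\nabla L_i(\lambda,w)\|^2\le\sigma^2$.

A **block query** specifies $(\lambda,w,j)$. It returns $\nabla_\lambda L_i(\lambda,w;\xi)$ and $\nabla_jL_i(\lambda,w;\xi)$ for $i=1,2$, with a fresh sample $\xi$. An iteration of ScaleBiO makes two such queries, on a shared sample.

After dividing both losses by a constant, we may assume $\ell_{10},\ell_{11},\ell_{21},\ell_{22}\le1$ and $\mu_2\ge1/\kappa$, with $\kappa\ge1$. We are given a starting pair $(\lambda_0,w_{\rm init})$ and bounds $\sigma,\Delta,D\ge1$ such that

$$\mathcal L(\lambda_0)-\inf\mathcal L\le\Delta,\qquad\|w_{\rm init}-w_*(\lambda_0)\|\le D.$$

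Matrix and tensor norms are operator norms. The letters $C,c$ denote positive absolute constants, and $\tilde{\mathcal O}$ hides logarithms of $m,J,\kappa,\Delta,D,1/\epsilon$.

### 3.2 Fully First-order Hypergradient Estimation

Call an outer loss $f$ *admissible* if it satisfies the conditions imposed on $L_1$. A known linear function of $w$ with slope at most $1$ is admissible. Write $F(\lambda)=f(\lambda,w_*(\lambda))$ and $A=[\,I,\ S(\lambda)^\top]$.

**Lemma 1.** *Under Assumption 1:*

*(i) $\|S\|\le\kappa$, the map $S$ is $4\kappa^3$-Lipschitz, and $\nabla\mathcal L$ is $8\kappa^3$-Lipschitz.*

*(ii) Let $G=L_2+\nu f$ with $f$ admissible and $\nu\ge0$. For any $w$, with $e=w-w_*(\lambda)$,*

$$\big\|A\nabla G(\lambda,w)-\nabla_\lambda L_2(\lambda,w_*(\lambda))-\nu\nabla F(\lambda)\big\|\le\kappa\|e\|^2+2\kappa\nu\|e\|.\tag{3}$$

The penalty method trains one model with $\nu=0$ and another with $\nu=1/\alpha$, and multiplies the difference of their $\lambda$-gradients by $\alpha\asymp1/\epsilon$. By (3), it suffices to have $\|e\|\lesssim\epsilon$ and to control the $m$-dimensional vector $S^\top\nabla_wG$ to accuracy $\epsilon^2$.

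If block $j$ is sampled with probability $q_j$, the noise in that vector is governed by

$$V(\lambda,q)=\max_j\frac{s_j(\lambda)^2}{q_j},\qquad s_j(\lambda)=\|U_j^\top S(\lambda)\|.$$

We call $s_j$ the *sensitivity* of block $j$. Uniform sampling only guarantees $V\le J\kappa^2$. But $\sum_js_j^2\le\|S\|_F^2\le m\kappa^2$, so the choice $q_j\propto s_j^2$ gives $V\le m\kappa^2$. The difficulty is that the sensitivities are unknown and change with $\lambda$.

### 3.3 Proposed Algorithm

A *block step* on $G$, with distribution $q$ and step size $\eta$, draws $j\sim q$, makes one query, and sets

$$a_k=\nabla_\lambda G(\lambda,w_k;\xi),\qquad g_k=q_j^{-1}U_j\nabla_jG(\lambda,w_k;\xi),\qquad w_{k+1}=w_k-\eta g_k.$$

For $\epsilon\in(0,1]$, the parameters are

$$\alpha=\frac{\kappa^3}{\epsilon},\qquad\tau=\min\{\kappa,(\kappa^2m\epsilon^5)^{1/7}\},\qquad V_0=\kappa^2\min\{m,J\}+J\tau^2,$$

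$$T=\Big\lceil\frac{\Delta\kappa^3}{\epsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{\sigma^2\alpha^2V_0}{\epsilon^2}\Big\rceil,\qquad R=\lceil8\log(2J^2T)\rceil,$$

$$\rho=\frac{\tau}{8\kappa^3},\qquad\delta_0=\frac{\rho\tau}{128\sqrt m},\qquad\delta_1=\frac\kappa\alpha,\qquad\eta(\delta)=\frac{\delta^2}{24J\kappa\sigma^2}.$$

Note that $\rho,\delta_0,\delta_1\le1$. The algorithm has four subroutines.

**Train$(\lambda,\delta)$.** Let $D_\lambda=D+\kappa\|\lambda-\lambda_0\|$. From $w_{\rm init}$, take $\lceil\frac{\kappa}{\eta(\delta)}\log(2D_\lambda^2/\delta^2)\rceil$ block steps on $L_2$, with uniform $q$ and step size $\eta(\delta)$. Return the last iterate.

**Probe$(\lambda)$.** Independently for $r=1,\dots,R$, draw $z_r$ uniformly from the unit ball of $\mathbb R^m$ and compute $v_r=\mathrm{Train}(\lambda+\rho z_r,\delta_0)-\mathrm{Train}(\lambda,\delta_0)$. Return

$$q_j=\frac1{2J}+\frac1{2R}\sum_{r=1}^R\frac{\|U_j^\top v_r\|^2}{\|v_r\|^2},$$

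where the ratio is read as $1/J$ if $v_r=0$.

**Twin$(\lambda,q,f)$.** Set $u_0=w_0=\mathrm{Train}(\lambda,\delta_1)$ and $\eta=\eta(\delta_1)$. With distribution $q$, take $K$ block steps from $u_0$ on $L_2$, and $K$ from $w_0$ on $L_2+f/\alpha$. Let $\bar a^u,\bar a^w$ be the averages of the $a_k$ in the two runs. Return

$$a=\alpha(\bar a^w-\bar a^u),\qquad b=\frac{\alpha(u_K-w_K)}{\eta K}.$$

**Estimate$(\lambda,q)$.** Compute $(a,b)=\mathrm{Twin}(\lambda,q,L_1)$. Then compute $(a',b')=\mathrm{Twin}(\lambda,q,f_b)$, where $f_b(w)=\langle b,w\rangle/\|b\|$ and $f_0=0$. Return $a+\|b\|a'$.

The first call to Twin yields $a+S^\top b\approx\nabla\mathcal L$. The second call estimates the missing term $S^\top b$.

> **Algorithm 1: SenseBiO**
>
> Start with uniform $q$. Probing is enabled if $m<J$ and $\tau<\kappa$. For $t=0,\dots,T-1$:
>
> 1. If probing is enabled, and either $t=0$ or $\|\lambda_t-\bar\lambda\|>\rho$, set $\bar\lambda=\lambda_t$ and $q=\mathrm{Probe}(\bar\lambda)$.
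> 2. Run $\mathrm{Estimate}(\lambda_t,q)$ five times independently. Let $h_t$ be the output that is the center of the smallest ball containing three of the five outputs.
> 3. Set $\lambda_{t+1}=\lambda_t-h_t/(8\kappa^3)$.
>
> Return $\tilde\lambda$ drawn uniformly from $\{\lambda_0,\dots,\lambda_{T-1}\}$.

Every inner step uses one sample and one block. The algorithm stores a constant number of model-sized vectors and never forms $S$.

### 3.4 Theoretical Results

**Theorem 1.** *Under Assumptions 1 and 2, for all $m,J\ge1$ and $\epsilon\in(0,1]$, Algorithm 1 satisfies $\mathbb E\|\nabla\mathcal L(\tilde\lambda)\|^2\le C\epsilon^2$. Its expected number of block queries is*

$$\mathcal O\Big(\min\{m,J\}\,\frac{\Delta\sigma^2\kappa^{11}}{\epsilon^{6}}\Big)+\tilde{\mathcal O}\Big(J\,m^{2/7}\,\frac{\Delta\sigma^2\kappa^{67/7}}{\epsilon^{32/7}}\Big).$$

Rescaling $\epsilon$ removes the constant $C$.

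Call an algorithm *balanced* if, on every instance, all blocks receive the same expected number of queries. Full-gradient methods and uniform block sampling are balanced.

**Theorem 2.** *Let $\kappa\ge C$ and $\sigma,\Delta,D\ge1$. There is $\epsilon_0=\epsilon_0(\kappa,\sigma,\Delta)>0$ such that the following holds for all $\epsilon\le\epsilon_0$, $J\ge1$ and $m\ge C\log^2(J/\epsilon)$. Suppose a randomized adaptive algorithm achieves $\mathbb E\|\nabla\mathcal L(\tilde\lambda)\|^2\le\epsilon^2$ on every instance of Section 3.1 with $J$ blocks of size $m+1$. Then its worst-case expected number of block queries is*

*(i) at least $c\min\{m,J\}\,\Delta\sigma^2\kappa^{11}\epsilon^{-6}$;*

*(ii) at least $cJ\,\Delta\sigma^2\kappa^{11}\epsilon^{-6}$ if the algorithm is balanced.*

Since $32/7+7/5<6$, the two theorems give the following.

**Corollary.** *Fix $\kappa\ge C$ and $\sigma,\Delta,D\ge1$. For small $\epsilon$ and $C\log^2(J/\epsilon)\le m\le J\le m^{5/7}\epsilon^{-7/5}$, the optimal number of block queries is $\Theta(m\Delta\sigma^2\kappa^{11}\epsilon^{-6})$, independently of $J$. Every balanced algorithm is slower by a factor $\Omega(J/m)$.*

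Appendix A contains the lemmas for the upper bound. Theorems 1 and 2 are proved in Appendices B and C.

## 4 Discussion

**Why is learning the sensitivities affordable?** They are needed only coarsely. Missing all sensitivities below $\tau$ adds $J\tau^2$ to $V$, which costs $J\tau^2\epsilon^{-6}$ queries. Detecting those above $\tau$ costs about $Jm\tau^{-4}$ queries, and the result stays valid over a distance of order $\tau$. The outer path has length of order $1/\epsilon$, so probing costs $Jm\tau^{-5}\epsilon^{-1}$ in total. The two costs balance at $\tau^7\asymp m\epsilon^5$, which gives the exponent $32/7$.

## 5 Conclusion

The leading cost of block-coordinate first-order bilevel optimization is set by the smaller of the number of blocks and the number of outer variables. Sampling by sensitivity attains this cost under the original assumptions of ScaleBiO. When the blocks far outnumber the outer variables, uniform sampling and full gradients do not.

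## Limitations

We do not know whether the second term of Theorem 1 is optimal, and Theorem 2 does not cover constant $m$. Unlike ScaleBiO, our algorithm has nested loops. The results count block queries, and under backpropagation a block costs more than a $1/J$ fraction of a full gradient. The constants are large, we report no experiments, and strong convexity remains an idealization of language-model training.

## A Important Lemmas

**Proof of Lemma 1.** Let $H_*=\nabla^2_{ww}L_2$ and $B_*=\nabla^2_{w\lambda}L_2$, evaluated at $(\lambda,w_*(\lambda))$. The implicit function theorem gives $S=-H_*^{-1}B_*$. Hence $\|S\|\le\kappa$ and $\|A\|\le2\kappa$, and the map $\lambda\mapsto(\lambda,w_*(\lambda))$ is $2\kappa$-Lipschitz. For two points $\lambda,\lambda'$,

$$\|S-S'\|\le\kappa\|B_*-B_*'\|+\kappa^2\|H_*-H_*'\|\le4\kappa^3\|\lambda-\lambda'\|.$$

Since $\nabla\mathcal L=A\nabla L_1$ and $\|\nabla_wL_1\|\le1$, the Lipschitz constant of $\nabla\mathcal L$ is at most $4\kappa^2+4\kappa^3\le8\kappa^3$.

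For (ii), Taylor's theorem gives

$$\nabla L_2(\lambda,w)=(\nabla_\lambda L_2(\lambda,w_*),0)+(B_*^\top e,H_*e)+r,\qquad\|r\|\le\tfrac12\|e\|^2.$$

The matrix $A$ maps the middle term to $B_*^\top e+S^\top H_*e=0$. Also $\|A\nabla f(\lambda,w)-\nabla F(\lambda)\|\le2\kappa\|e\|$. Adding the two bounds proves (3). ∎

From now on, every distribution $q$ satisfies $q_j\ge1/(2J)$, as it does in Algorithm 1. In particular $V\le2J\kappa^2$.

**Lemma 2.** *Let $\delta\in(0,1]$, $\nu\in[0,1]$, and let $f$ be admissible. For block steps on $G=L_2+\nu f$ with $\eta=\eta(\delta)$, the errors $e_k=w_k-w_*(\lambda)$ satisfy*

$$\mathbb E\|e_k\|^2\le\exp(-k\eta/\kappa)\,\mathbb E\|e_0\|^2+2\kappa^2\nu^2+\delta^2/2.$$

*In particular, $\mathbb E\|\mathrm{Train}(\lambda,\delta)-w_*(\lambda)\|^2\le\delta^2$.*

*Proof.* Let $\mathbb E_k$ condition on the past. We have $\|\nabla_wG(\lambda,w_k)\|\le\|e_k\|+\nu$, and the stochastic gradient of $G$ has variance at most $4\sigma^2$. Since $\nu\le1\le\sigma$,

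$$\mathbb E_k\|\nabla_wG(\lambda,w_k;\xi)\|^2\le2\|e_k\|^2+6\sigma^2.\tag{4}$$

Thus $\mathbb E_kg_k=\nabla_wG$ and $\mathbb E_k\|g_k\|^2\le2J(2\|e_k\|^2+6\sigma^2)$. Strong convexity of $L_2$ gives

$$\langle\nabla_wG,e_k\rangle\ge\frac{\|e_k\|^2}\kappa-\nu\|e_k\|\ge\frac{3\|e_k\|^2}{4\kappa}-\kappa\nu^2.$$

Using $\eta\le1/(8J\kappa)$, we obtain

$$\mathbb E_k\|e_{k+1}\|^2\le(1-\eta/\kappa)\|e_k\|^2+2\eta\kappa\nu^2+12J\eta^2\sigma^2.$$

Unrolling proves the first claim. The second follows from $\|w_{\rm init}-w_*(\lambda)\|\le D_\lambda$. ∎

**Lemma 3.** *Fix $\lambda$, $q$ and an admissible $f$, and let $V=V(\lambda,q)$. The output of Twin satisfies*

$$\mathbb E\|a+S^\top b-\nabla F(\lambda)\|\le\mathcal E:=28\epsilon\sqrt{1+V/V_0},\qquad\mathbb E\|b\|\le\mathcal B:=96\sqrt{\epsilon/\kappa}.$$

*Proof.* Consider either run, so that $\nu\in\{0,1/\alpha\}$. Lemma 2 gives $\mathbb E\|e_k\|^2\le4\delta_1^2$ for all $k$. The right side of (3) therefore has expectation at most $4\kappa\delta_1^2+4\kappa\delta_1/\alpha\le8\kappa^3/\alpha^2$.

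The vectors $\zeta_k=a_k+S^\top g_k-A\nabla G(\lambda,w_k)$ are martingale differences. By (4),

$$\mathbb E_k\|S^\top g_k\|^2\le\sum_j\frac{s_j^2}{q_j}\,\mathbb E_k\|\nabla_jG(\lambda,w_k;\xi)\|^2\le V\,(2\|e_k\|^2+6\sigma^2).$$

Hence $\mathbb E\|\zeta_k\|^2\le8\sigma^2+28V\sigma^2$. Averaging over $k<K$ gives

$$\mathbb E\big\|\bar a+S^\top\bar g-\nabla_\lambda L_2(\lambda,w_*)-\nu\nabla F\big\|\le\frac{8\kappa^3}{\alpha^2}+6\sigma\sqrt{\frac{1+V}K}.$$

The steps telescope and the two runs start at the same point, so $b=\alpha(\bar g^w-\bar g^u)$. Subtracting the runs and multiplying by $\alpha$ bounds the first expectation by $16\epsilon+12\epsilon\sqrt{(1+V)/V_0}\le\mathcal E$.

Finally, $V_0\ge J\tau^2$ and $\tau\ge(\kappa^2\epsilon^5)^{1/7}$, so

$$\mathbb E\|b\|\le\frac{4\alpha\delta_1}{\eta K}=\frac{96J\sigma^2\alpha^2}{K}\le\frac{96\epsilon^2}{\tau^2}\le96(\epsilon/\kappa)^{4/7}\le\mathcal B.\qquad∎$$

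**Lemma 4.** *Conditionally on the history before step 2 of iteration $t$,*

$$\mathbb E\|h_t-\nabla\mathcal L(\lambda_t)\|^2\le C\epsilon^2\big(1+V(\lambda_t,q)/V_0\big).$$

*Proof.* The hypergradient of $f_b$ is $S^\top\nabla f_b$, and $\|b\|\nabla f_b=b$. The error of one call to Estimate is therefore

$$(a+S^\top b-\nabla\mathcal L)+\|b\|\,(a'+S^\top b'-S^\top\nabla f_b)-\|b\|\,S^\top b'.$$

Apply Lemma 3 to the first call to Twin, and conditionally on $b$ to the second. The expected norm of the error is at most

$$\bar{\mathcal E}:=\mathcal E+\mathcal B\mathcal E+\kappa\mathcal B^2\le C\epsilon\sqrt{1+V/V_0}.$$

Let $Y$ be the third smallest of the five error norms, and call an output good if its error is at most $Y$. The ball of radius $2Y$ around a good output contains three outputs, so the selected ball has radius at most $2Y$. It contains three of the five outputs, and hence a good one. Thus $\|h_t-\nabla\mathcal L\|\le3Y$.

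By independence and Markov's inequality, $\mathbb P(Y>y)\le10(\bar{\mathcal E}/y)^3$. Integrating gives $\mathbb EY^2\le21\bar{\mathcal E}^2$. ∎

**Lemma 5.** *With probability at least $1-1/(JT)$, the distribution $q=\mathrm{Probe}(\bar\lambda)$ satisfies $V(\lambda,q)\le C(m\kappa^2+J\tau^2)$ for all $\lambda$ with $\|\lambda-\bar\lambda\|\le\rho$.*

*Proof.* On this ball, $\|S(\lambda)-S(\bar\lambda)\|\le4\kappa^3\rho=\tau/2$. Fix a block with $s:=s_j(\bar\lambda)\ge\tau$. Choose unit vectors $x,y$ with $y^\top U_j^\top S(\bar\lambda)x=s$, and set

$$\varphi(z)=y^\top U_j^\top\big(w_*(\bar\lambda+\rho z)-w_*(\bar\lambda)\big).$$

On the unit ball $\mathbb B^m$, the derivative of $\varphi$ along $x$ is at least $\rho s/2$. So the set $\{z\in\mathbb B^m:|\varphi(z)|\le\rho s/(16\sqrt m)\}$ meets each line parallel to $x$ in length at most $1/(4\sqrt m)$. Since $\mathrm{vol}(\mathbb B^{m-1})/\mathrm{vol}(\mathbb B^m)\le\sqrt m$, this set has probability at most $1/4$.

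By Lemma 2 and Markov's inequality, with probability at least $3/4$ the vector $v_r$ is within $4\delta_0=\rho\tau/(32\sqrt m)$ of $w_*(\bar\lambda+\rho z_r)-w_*(\bar\lambda)$. Hence, with probability at least $1/2$,

$$\|U_j^\top v_r\|\ge\frac{\rho s}{32\sqrt m}\qquad\text{and}\qquad\|v_r\|\le2\kappa\rho.$$

By Hoeffding's inequality, this holds for at least $R/4$ indices $r$, except with probability $\exp(-R/8)\le1/(J^2T)$. In that case $q_j\ge s^2/(2^{15}m\kappa^2)$, while $s_j(\lambda)\le3s/2$. Take a union bound over these blocks.

Every other block has $s_j(\lambda)\le3\tau/2$ and $q_j\ge1/(2J)$. ∎

## B Proof of Theorem 1

**Accuracy.** Let $V^{(t)}$ be the value of $V(\lambda_t,q)$ in iteration $t$. If probing is disabled, then $V^{(t)}\le J\kappa^2\le V_0$. Otherwise there are at most $T$ probes, and by Lemma 5 all succeed with probability at least $1-1/J$. Since always $V^{(t)}\le2J\kappa^2$, we get $\mathbb EV^{(t)}\le CV_0$. In both cases Lemma 4 yields $\mathbb E\|h_t-\nabla\mathcal L(\lambda_t)\|^2\le C\epsilon^2$.

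By Lemma 1(i),

$$\mathcal L(\lambda_{t+1})\le\mathcal L(\lambda_t)-\frac{\|\nabla\mathcal L(\lambda_t)\|^2}{16\kappa^3}+\frac{\|h_t-\nabla\mathcal L(\lambda_t)\|^2}{16\kappa^3}.$$

Summing over $t$ gives

$$\mathbb E\|\nabla\mathcal L(\tilde\lambda)\|^2\le\frac{16\kappa^3\Delta}T+C\epsilon^2=\mathcal O(\epsilon^2).$$

**Path length.** It follows that $\sum_t\mathbb E\|h_t\|^2\le CT\epsilon^2$. By Cauchy–Schwarz, the length $\Lambda=\sum_t\|\lambda_{t+1}-\lambda_t\|$ satisfies

$$\mathbb E\Lambda^2\le CT^2\epsilon^2/\kappa^6=\mathcal O(\Delta^2/\epsilon^2).$$

There are at most $1+\Lambda/\rho$ probes. Train is only called within distance $\Lambda+1$ of $\lambda_0$, so a call with accuracy $\delta$ costs $\tilde{\mathcal O}(J\kappa^2\sigma^2\delta^{-2})\log(3+\Lambda)$ queries. The function $\log^2(3+x)$ is concave on $x\ge0$, so Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E\log(3+\Lambda)=\tilde{\mathcal O}(1),\qquad\mathbb E\big[(1+\Lambda/\rho)\log(3+\Lambda)\big]=\tilde{\mathcal O}\Big(\frac{\Delta}{\epsilon\rho}\Big).$$

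**Cost.** Put $\mathcal N=\Delta\sigma^2\kappa^9\epsilon^{-6}$. The expected cost has three parts.

- The two runs inside Twin cost $20TK=\mathcal O(\mathcal NV_0)$ in total.
- The calls to Train inside Twin cost $\tilde{\mathcal O}(TJ\kappa^2\sigma^2\delta_1^{-2})=\tilde{\mathcal O}(\mathcal NJ\epsilon^2)$, and $\epsilon\le\tau$.
- When probing is enabled, $m=\tau^7\kappa^{-2}\epsilon^{-5}$, so the probes cost

$$\tilde{\mathcal O}\Big(\frac\Delta{\epsilon\rho}\cdot\frac{J\kappa^2\sigma^2}{\delta_0^2}\Big)=\tilde{\mathcal O}\Big(\frac{\Delta\sigma^2\kappa^{11}Jm}{\epsilon\tau^5}\Big)=\tilde{\mathcal O}(\mathcal NJ\tau^2).$$

The total is $\mathcal O(\mathcal N\kappa^2\min\{m,J\})+\tilde{\mathcal O}(\mathcal NJ\tau^2)$. Substituting $\tau^2\le(\kappa^2m\epsilon^5)^{2/7}$ finishes the proof. ∎

## C Proof of Theorem 2

Auxiliary notation in this appendix is local to it. We construct instances whose Lipschitz constants are at most an absolute constant $C_0\ge1$ and which have $\mu_2\ge1/(2\kappa)$. Dividing both losses by $C_0$ then changes $\kappa$ and $\epsilon$ by constant factors, and only decreases the gap and the variance.

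We take $\lambda_0=0$ and $w_{\rm init}=0$. Throughout, $\epsilon$ is small in terms of $\kappa,\sigma,\Delta$ only. Set

$$\delta=\frac{216\,\epsilon}{\kappa^2},\qquad H=\Big\lfloor\log_2\frac{\Delta}{30\kappa\delta^2}\Big\rfloor,\qquad r_k=2^{3k/4}.$$

The instance hides random *keys* in a binary tree of height $H$. They must be found in order, and each of the $2^H$ leaf keys requires $\Omega(m)$ bits from the oracle.

### C.1 A Tree of Keys

Split $x\in\mathbb R^m$ into *registers*. Each height $k=1,\dots,H$ has two registers of dimension $n_0=\lfloor m/(4H)\rfloor$. Height $0$ has one register of dimension $n=m-2Hn_0\ge m/2$. For a register $X$ at height $k$, put

$$\omega=\sqrt{1+\|X\|^2/r_k^2},\qquad\bar X=\frac{X}{r_k\omega},\qquad\text{so that}\quad\|\bar X\|^2=1-\omega^{-2}.$$

Each node has one key for each register at its height. The keys are independent, and a key $\theta$ of dimension $n'$ is uniform on $\{\pm1/\sqrt{n'}\}^{n'}$. Its *overlap* is $s=\langle\theta,\bar X\rangle\in(-1,1)$, and

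$$\nabla_Xs=\frac{\theta-s\bar X}{r_k\omega},\qquad\|\nabla^is\|\le Cr_k^{-i}\quad(i\le3).\tag{5}$$

A leaf $v$ has one overlap $\gamma_v$. An internal node $v$ has two overlaps $\beta_v,\gamma_v$, and children $v0,v1$.

Fix smooth nondecreasing functions $\phi,\psi:\mathbb R\to[0,1]$ and $\vartheta:\mathbb R\to[0,\infty)$ such that:

- $\phi=0$ on $(-\infty,1/8]$ and $\phi'\ge1$ on $[1/4,1/2]$;
- $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$;
- $\vartheta=0$ on $(-\infty,2]$, $\vartheta'\ge1$ on $[3,6]$, and $\vartheta$ is constant on $[7,\infty)$.

Let $W_0=2$ and $W_k=2W_{k-1}+5r_k$, so that $W_k\le30\cdot2^k$. For a leaf, set $P_v=1+\gamma_v$. For a node at height $k\ge1$, set

$$\begin{aligned}P_v^-&=P_{v0}+r_k\psi(\gamma_{v0})(1+\beta_v),\\P_v^+&=P_{v1}+r_k\psi(\gamma_{v1})(1+\gamma_v)+W_{k-1}+2r_k,\\P_v&=r_k\phi(\beta_v)+(1-\psi(\beta_v))P_v^-+\psi(\beta_v)P_v^+.\end{aligned}$$

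By induction, $0\le P_v\le W_k$ and $P_v^-\le P_v^+$. Define

$$\Phi(x)=-P_{\rm root}(x)+\sum_{X}\sum_{l\ge0}r_k2^l\,\vartheta(2^{-l}\omega),\tag{6}$$

where $k$ and $\omega$ are those of the register $X$. The sum is locally finite, and we call its terms *radial*.

**Lemma 6.** *If $\gamma_{\rm root}(x)\le1/2$, then $\|\nabla\Phi(x)\|\ge1/54$.*

*Proof.* Call the root *exposed*. If $v$ is exposed, call $v0$ exposed when $\beta_v<1/4$, and call $v1$ exposed when $\beta_v>1/2$. Let $v$ be the lowest exposed node with $\gamma_v\le1/2$, and let $k$ be its height. We claim that $v$ has an overlap $s\le1/2$ with $\partial P_v/\partial s\ge r_k$.

For a leaf, take $s=\gamma_v$. For an internal node,

$$\frac{\partial P_v}{\partial\beta_v}=r_k\phi'(\beta_v)+r_k(1-\psi(\beta_v))\psi(\gamma_{v0})+\psi'(\beta_v)(P_v^+-P_v^-),$$

and all three terms are nonnegative. There are three cases.

- If $1/4\le\beta_v\le1/2$, the first term is at least $r_k$.
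- If $\beta_v<1/4$, then $v0$ is exposed, so $\gamma_{v0}>1/2$ and the second term equals $r_k$.
- If $\beta_v>1/2$, then $v1$ is exposed, so $\gamma_{v1}>1/2$ and $\partial P_v/\partial\gamma_v=r_k$.

This proves the claim. Near $x$, the factors $\psi(\beta)$ of the ancestors of $v$ are constantly $0$ or $1$. So the only overlap at height $k$ on which $P_{\rm root}-P_v$ depends is $\gamma_v$, and the dependence is nondecreasing. Let $\theta$ and $X$ be the key and register of $s$. By (5),

$$-\nabla_X\Phi=a\,\frac{\theta-s\bar X}{\omega}-\varrho\bar X,\qquad a\ge1,\qquad\varrho=\sum_l\vartheta'(2^{-l}\omega)\ge0.$$

Here $\varrho=0$ if $\omega\le2$, and $\varrho\ge1$ if $\omega\ge3$. Taking the inner product with $\theta-\bar X$ gives

$$\frac a\omega\big(1-s^2-s\omega^{-2}\big)+\varrho\,(\|\bar X\|^2-s).$$

The first bracket is at least $1/4$ for $0\le s\le1/2$, and at least $\omega^{-2}$ for $s<0$. The second term is at least $\varrho/4$, since $\varrho>0$ forces $\|\bar X\|^2>3/4$. The sum is thus at least $1/27$ if $\omega\le3$, and at least $1/4$ otherwise. Finally, $\|\theta-\bar X\|\le2$. ∎

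### C.2 The Bilevel Instance

Let $\pi_v$ be the product of the factors $1-\psi(\beta)$ or $\psi(\beta)$ along the path from the root to $v$. At each height, the $\pi_v$ sum to $1$. Put $E_v=P_v$ for a leaf, and otherwise $E_v=P_v-(1-\psi(\beta_v))P_{v0}-\psi(\beta_v)P_{v1}$. Unrolling the recursion gives

$$P_{\rm root}=\sum_{k=0}^HZ_k,\qquad Z_k=\sum_{v\text{ at height }k}\pi_vE_v.$$

The function $E_v$ involves only overlaps of $v$ and its children, with coefficients $\mathcal O(2^k)$. So $\|\nabla^iE_v\|\le C2^kr_k^{-i}$ for $0\le i\le3$.

To bound $\sum_v\|\nabla^i\pi_v\|$, expand by Leibniz's rule, fix the heights that receive the derivatives, and sum over $v$ from the bottom up. A height with no derivative contributes the factor $1$. A height $l$ with $i'\ge1$ derivatives contributes at most $Cr_l^{-i'}$. Therefore

$$\sum_{v\text{ at height }k}\|\nabla^i\pi_v\|\le C\Big(\sum_{l>k}r_l^{-1}\Big)^i\le C'r_k^{-i}.$$

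Consequently $\Phi$ is a sum of pieces $\Phi_\iota$, each with an amplitude $A_\iota$ and a scale $t_\iota\ge1$, such that

$$\|\nabla^i\Phi_\iota\|\le CA_\iota t_\iota^{-i}\quad(0\le i\le3),\qquad\sum_\iota A_\iota t_\iota^{-2}\le C.\tag{7}$$

The pieces are the functions $-Z_k$, with $(A_\iota,t_\iota)=(2^k,r_k)$, and the radial terms, with $A_\iota=t_\iota=r_k2^l$. For the radial terms, use $\|\nabla^i\omega\|\le Cr_k^{-i}\omega^{1-i}$ and the fact that their derivatives vanish unless $2<2^{-l}\omega<7$.

The series in (7) is dominated by geometric series in $k$ and $l$. Choose $k_0=k_0(\kappa)\ge0$ so that the pieces with $k>k_0$ or $l>k_0$ contribute at most $1/\kappa$ to it. Let $\Phi^{\rm c}$ be the sum of these pieces, and call the others *fine*. At any point, at most two radial terms per register have nonzero gradient. Hence

$$\|\nabla^2\Phi^{\rm c}\|\le C/\kappa,\qquad\|\nabla\Phi^{\rm c}\|\le C2^{H/4}.$$

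Fix a smooth compactly supported $\chi$ with $\chi(y)=y$ on $[-1,1]$, and let

$$\Xi(x,y)=\sum_{\iota\text{ fine}}t_\iota\,\chi(y/t_\iota)\,\Phi_\iota(x).$$

By (7), $\|\nabla^3\Xi\|\le C$, while $\|\nabla\Xi\|$ and $\|\nabla^2\Xi\|$ are bounded in terms of $\kappa$ alone. For $|y|\le1$ we have $\Xi=y\,(\Phi-\Phi^{\rm c})$.

Designate $m+1$ coordinates $(z,y)\in\mathbb R^m\times\mathbb R$ of $w$ as *live*. Their placement in the blocks is chosen at the end. Define

$$L_1=y+\kappa\delta^2\Phi^{\rm c}(z/\delta),\qquad L_2=\frac{\|w\|^2}{2\kappa}-\langle\lambda,z\rangle-\delta^3\,\Xi(z/\delta,y/\delta).$$

For small $\epsilon$,

$$\|\nabla L_1\|\le1+C\kappa\delta2^{H/4}\le2,\qquad\|\nabla^2L_1\|,\ \|\nabla^2L_2\|,\ \|\nabla^3L_2\|\le C,\qquad\nabla^2_{ww}L_2\succeq\frac{I}{2\kappa}.$$

So Assumption 1 holds. The inner optimality condition sets the other coordinates to zero and reads

$$(z_*,y_*)=(\kappa\lambda,0)+\kappa\delta^2\,\nabla\Xi(z_*/\delta,y_*/\delta).$$

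This equation and its derivative in $\lambda$ give, for small $\epsilon$,

$$\|(z_*-\kappa\lambda,\,y_*)\|\le\delta/8,\qquad\|\nabla z_*-\kappa I\|\le\kappa/2.$$

In particular $y_*=\kappa\delta^2(\Phi-\Phi^{\rm c})(z_*/\delta)$, and therefore

$$\mathcal L(\lambda)=\kappa\delta^2\,\Phi(z_*(\lambda)/\delta).$$

The radial terms vanish at $z_*(0)/\delta$, so $\mathcal L(0)\le0$. Hence $\mathcal L(0)-\inf\mathcal L\le\kappa\delta^2W_H\le\Delta$. Also $\|w_*(0)\|\le1\le D$. Overlaps are $2$-Lipschitz, so Lemma 6 gives

$$\gamma_{\rm root}(\kappa\lambda/\delta)<1/8\quad\Longrightarrow\quad\|\nabla\mathcal L(\lambda)\|\ge\kappa^2\delta/108=2\epsilon.\tag{8}$$

### C.3 The Oracle

The leaf piece $Z_0$ enters the instance only through the term $\Gamma(w)=\delta^3\chi(y/\delta)Z_0(z/\delta)$ of $L_2$. The oracle returns the gradients of all other terms exactly.

We have $0\le Z_0\le2$, and $\sum_s|\partial Z_0/\partial s|\le C$, where $s$ ranges over the overlaps at any one height. By (5), a coordinate $i$ in a register $X$ of height $k$ and dimension $n'$ satisfies

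$$|\partial_iZ_0|\le Cr_k^{-1}\big(1/\sqrt{n'}+|\bar X_i|\big).$$

So there are positive functions $e_i(w)$, indexed by the live coordinates and *independent of the keys*, with $|\partial_i\Gamma|\le\delta^2e_i$ and $\sum_ie_i^2\le C_1$, where $C_1$ is absolute.

Let $p=C_1\delta^4/\sigma^2\le1$. A sample consists of independent variables $B_i\sim\mathrm{Bernoulli}(p)$ and $\upsilon_i\sim\mathrm{Unif}[-1,1]$. In place of $\partial_i\Gamma$, the oracle uses

$$\frac{B_i}{p}\,\delta^2e_i\,\mathrm{sign}\big(\partial_i\Gamma-\delta^2e_i\upsilon_i\big),\qquad\mathrm{sign}\in\{\pm1\}.$$

This is unbiased, with total variance at most $C_1\delta^4/p=\sigma^2$. So Assumption 2 holds.

A query *reads* the live coordinates in its block. For each of them with $B_i=1$, it *delivers one bit*, namely the sign above.

List the keys recursively: first the keys in the subtree of $v0$, then the key of $\beta_v$, then the keys in the subtree of $v1$, and then the key of $\gamma_v$. This gives $\theta_1,\dots,\theta_M$ with $M\le3\cdot2^H$, and $\theta_M$ is the key of $\gamma_{\rm root}$. A query *touches* a key if the overlap of that key at $z/\delta$ is at least $1/8$. By Hoeffding's inequality,

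$$\mathbb P(\text{a fixed query touches a given key of dimension }n')\le\exp(-n'/128).\tag{9}$$

**Lemma 7.** *Suppose a query touches none of $\theta_t,\dots,\theta_M$.*

*(a) Its answer is a function of the query, the sample and $\theta_1,\dots,\theta_t$.*

*(b) If $\theta_t$ is a leaf key, its answer is a function of the query, the sample, $\theta_1,\dots,\theta_{t-1}$ and the delivered bits.*

*Proof.* Let $s_i$ be the overlap of $\theta_i$. It occurs in the $Z_k$ only through $\phi(s_i)$, $\psi(s_i)$ and one factor $1+s_i$.

For $i>1$, that factor is multiplied by $\psi(s_{i-1})$. For internal nodes this is visible in $P_v^\pm$. A leaf other than the first is the leftmost leaf of the subtree of some $v1$. Its predecessor is then the key of $\beta_v$, and its weight $\pi$ contains $\psi(\beta_v)$.

Near the query, $\phi(s_i)=\psi(s_i)=0$ for all $i\ge t$. Substituting these zeros removes every key after $\theta_t$ and leaves $\theta_t$ only in the factor $1+s_t$. This proves (a). For a leaf key, that factor occurs only in $Z_0$, which affects the answer only through the bits. This proves (b). ∎

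### C.4 Counting Bits

Let $N_*=\Delta\sigma^2\kappa^{11}\epsilon^{-6}$. We may assume that the algorithm makes at most $JN_*$ queries in expectation on every instance, since otherwise both claims hold. Stop it if it tries to exceed $8JN_*$ queries, which happens with probability at most $1/8$. If it finishes, append an unanswered query with $z=\kappa\tilde\lambda$. There are now at most $N=8JN_*+1$ queries.

By Markov's inequality, $\mathbb P(\|\nabla\mathcal L(\tilde\lambda)\|\ge2\epsilon)\le1/4$. So by (8), some query touches $\theta_M$ with probability at least $5/8$.

Condition on the algorithm's randomness and on all samples, which are independent of the keys. Let $I_t$ be the index of the first query that touches one of $\theta_t,\dots,\theta_M$, and let $I_0=1$. The sequence $I_t$ is nondecreasing. *Stage $t$* consists of the queries $I_{t-1},\dots,I_t-1$. We exclude two events.

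**Skipping: query $I_t$ touches a key after $\theta_t$.** Simulate the algorithm, answering every query by the function in Lemma 7(a). The simulated queries depend only on $\theta_1,\dots,\theta_t$, and they agree with the real ones up to and including query $I_t$. By (9), skipping occurs for some $t$ with probability at most $M^2N\exp(-n_0/128)$.

**Guessing: $\theta_t$ is a leaf key, query $I_t$ touches it, and stage $t$ delivers at most $n/256$ bits.** Fix $\theta_1,\dots,\theta_{t-1}$. Apply Lemma 7(a) with index $t-1$ before the stage, and Lemma 7(b) during it. This shows that query $I_t$ is determined by $I_{t-1}$, $I_t$ and the bits of the stage. It therefore lies in a set of at most $2N^22^{n/256}$ candidates that does not depend on $\theta_t$. By (9), guessing occurs for some $t$ with probability at most $2MN^2\exp(-n/256)$.

For small $\epsilon$, both $H$ and $\log(MN)$ are $\mathcal O(\log(J/\epsilon))$, with absolute constants. The hypothesis $m\ge C\log^2(J/\epsilon)$ therefore makes the two probabilities sum to at most $1/8$.

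Now remove the conditioning. With probability at least $1/2$, the index $I_M$ is finite and neither event occurs. In that case query $I_t$ touches $\theta_t$ for every $t$, and each of the $2^H$ disjoint leaf stages delivers more than $n/256\ge m/512$ bits.

Each query is chosen independently of its own sample, so the expected number of bits is $p$ times the expected number of reads. Hence

$$\mathbb E[\text{reads}]\ge\frac{2^Hm}{1024\,p}\ge\frac{c\,m\Delta\sigma^2}{\kappa\delta^6}\ge c'mN_*.\tag{10}$$

For (i), spread the live coordinates evenly over the blocks. A query then reads at most $\lceil(m+1)/J\rceil\le2m/\min\{m,J\}$ of them. By (10), the expected number of queries is at least $c'\min\{m,J\}N_*/2$.

For (ii), put all live coordinates in one block. By (10), that block receives at least $c'N_*/2$ queries in expectation. A balanced algorithm makes $J$ times as many in total.

These expectations average over the keys, so each bound holds for some fixed choice of keys. ∎

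**Remark.** The proof is unchanged if several queries share one sample, provided they are all chosen before any of them is answered. Theorem 2(ii) therefore also covers the shared minibatch in an iteration of ScaleBiO.
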